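# A Short Proof of the Convergence Rate of Non-Parametric Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-parametric kernel Stein discrepancy (NP-KSD) of Xu and Reinert compares data with a generator whose density is unknown. It uses scores estimated from $N$ synthetic samples and evaluates them in $B$ randomly drawn coordinates. Their main theorem states that, for an asymptotically normal score estimator, the squared NP-KSD approaches the squared kernel Stein discrepancy with an error of order $B^{-1/2}+N^{-1/2}$. We prove this with one triangle inequality and one variance computation. The proof needs no normal approximation for the re-sampling and no independence between re-sampling and estimation, and it gives an explicit finite-sample bound. Two examples show how the rate and the hypothesis of the original statement have to be read.

## 1 Introduction

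A kernel Stein discrepancy (KSD) measures the fit of a model through its score function. An implicit generative model supplies samples but no score. Xu and Reinert (2022) therefore learn the conditional score of each coordinate from $N$ synthetic samples. To save computation, they average the resulting Stein operators over only $B$ randomly drawn coordinates. Their Theorem 3.2 bounds the combined cost of these two approximations.

The only proof of this theorem known to us is the original one. It expands the squared discrepancy and treats six error terms. For these it calls on a normal approximation for the bootstrap (Holmes and Reinert, 2004), a normal approximation for quadratic forms in multinomial counts (Xu and Reinert, 2021), and formulas for multinomial moments (Ouimet, 2021).

Two changes make these tools unnecessary. First, both discrepancies are norms, so we compare the underlying vectors and square only at the end. Quadratic forms in the counts then never appear. Second, we re-sample the *true* operators first and replace the scores afterwards. The re-sampling error is then an average of independent draws from a fixed finite set of vectors, and the score error has a bound that is the same for every draw.

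**Our contributions.** We give an elementary, self-contained proof of the theorem, with explicit constants. We also settle two points which the original wording leaves open. The rate, printed as $\min(B^{-1/2},N^{-1/2})$, must mean the slower of the two rates, which is also what the original argument arrives at. Asymptotic normality cannot, for general data distributions and estimators, mean only convergence at each fixed point. We give counterexamples to the other reading in each case. Our theorem covers every reading of the hypothesis under which the steps of the original proof are valid.

Section 2 fixes notation and Section 3 states the results. Section 4 contains the examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Stein operators and kernel Stein discrepancies

**Stein operators.** Let $p$ be the data distribution on $\mathbb R^m$, let $G$ be the generator, and let $t$ be a summary statistic. For $i\in[m]=\{1,\dots,m\}$, let $s^{(i)}:\mathbb R^m\to\mathbb R$ be the score of the conditional law of $x^{(i)}$ given $t(x^{(-i)})$ under $G$. Let $\hat s_N^{(i)}$ be its estimate from $N$ synthetic samples, jointly measurable in $x$ and the samples. Draw $i_1,\dots,i_B$ independently and uniformly from $[m]$, and put

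$$
\mathcal T^{(i)}f=\partial_if+s^{(i)}f,\qquad \widehat{\mathcal T}^{(i)}f=\partial_if+\hat s_N^{(i)}f,
$$

$$
\mathcal A=\frac1m\sum_{i=1}^m\mathcal T^{(i)},\qquad \widehat{\mathcal A}=\frac1B\sum_{b=1}^B\widehat{\mathcal T}^{(i_b)}.
$$

The symbol $\mathbb E_p$ integrates over $x\sim p$ only, while $\mathbb E$ and $\mathbb P$ refer to the synthetic samples and the indices.

**Kernel Stein discrepancies.** Let $\mathcal H$ be a reproducing kernel Hilbert space with norm $\|\cdot\|$ and kernel $k\in C^{(1,1)}$, so that the operators act on $\mathcal H$. As in Xu and Reinert (2022), the kernel is bounded. With $\kappa=\sup_x k(x,x)^{1/2}$, the reproducing property gives

$$
|f(x)|\le\kappa\|f\|\qquad(f\in\mathcal H).\tag{1}
$$

The two discrepancies are

$$
K=\operatorname{KSD}_t(q_t\|p)=\sup_{\|f\|\le1}\mathbb E_p[\mathcal Af],\qquad
\widehat K=\operatorname{NP-KSD}_t(G\|p)=\sup_{\|f\|\le1}\mathbb E_p[\widehat{\mathcal A}f].
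$$

**Discrepancies as norms.** We take the discrepancies to be well defined in each coordinate, meaning that $f\mapsto\mathbb E_p[\mathcal T^{(i)}f]$ and $f\mapsto\mathbb E_p[\widehat{\mathcal T}^{(i)}f]$ are bounded linear functionals on $\mathcal H$. This is implicit in the original setting, where all $B$ indices may equal $i$. Let $\mu_i$ and $\hat\mu_i$ be the vectors representing these functionals. Then

$$
K=\|\mu\|,\quad\widehat K=\|\hat\mu\|,\qquad\text{where}\quad
\mu=\frac1m\sum_{i=1}^m\mu_i,\quad\hat\mu=\frac1B\sum_{b=1}^B\hat\mu_{i_b}.\tag{2}
$$

This agrees with the usual quadratic form. Indeed, $\xi(x)=\mathcal Ak(x,\cdot)$ satisfies $\langle\xi(x),f\rangle=\mathcal Af(x)$, so

$$
\mathbb E_{x\sim p}\mathbb E_{\tilde x\sim p}\langle\xi(x),\xi(\tilde x)\rangle=\mathbb E_{x\sim p}\langle\xi(x),\mu\rangle=\|\mu\|^2,
$$

and likewise for $\widehat{\mathcal A}$. The distribution $p$ need not have a density. When it is the empirical distribution of given observations $z_1,\dots,z_n$, the quantity $\widehat K^2$ is the NP-KSD test statistic.

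## 3 Convergence of non-parametric kernel Stein discrepancies

**Asymptotic normality.** Write $e_N=(\hat s_N^{(i)}-s^{(i)})_{i\in[m]}$ for the score error. The hypothesis of Xu and Reinert is that this centred estimator is asymptotically normal with mean $0$ and covariance $N^{-1}\Sigma_s$. Since $e_N$ is a function of $x$, the phrase has several possible meanings. Any one of the following suffices. Here $\Rightarrow$ denotes convergence in distribution and $|\cdot|$ the Euclidean norm.

- **(N1) As a function.** $\sqrt N e_N\Rightarrow Z$ in $L^1(p)^m$, where $Z$ is centred Gaussian. Convergence in $L^2(p)^m$ or in the uniform norm implies this.
- **(N2) In moments.** The covariance describes the mean squared error: $N\,\mathbb E\,\mathbb E_p|e_N|^2\to\mathbb E_p\operatorname{tr}\Sigma_s<\infty$.
- **(N3) Through a parameter.** $\hat s_N=s_{\hat\theta_N}$ and $s=s_{\theta_0}$, where $\sqrt N(\hat\theta_N-\theta_0)$ has a centred normal limit. For $\theta$ near $\theta_0$, $|s_\theta(x)-s_{\theta_0}(x)|\le L(x)|\theta-\theta_0|$ with $\mathbb E_pL<\infty$.
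- **(N4) Pointwise.** $\sqrt Ne_N(x)\Rightarrow\mathcal N(0,\Sigma_s(x))$ for every $x$ in a set $\Omega$ with $p(\Omega)=1$. The restrictions of the $e_N^{(i)}$ to $\Omega$ lie in a fixed finite-dimensional space $V$ of $p$-integrable functions.

Normality results for score matching, such as those of Song et al. (2020), concern a parameter, as in (N3). The condition on $V$ in (N4) is automatic when $p$ has finite support. Thus pointwise normality alone is enough for the test statistic.

**The rate of convergence.** Set

$$
\sigma^2=\frac1m\sum_{i=1}^m\|\mu_i-\mu\|^2,\qquad
\eta_N=\max_i\|\hat\mu_i-\mu_i\|,\qquad
\varepsilon_N=\max_i\mathbb E_p|e_N^{(i)}|.
$$

In asymptotic statements $B,N\to\infty$, with no relation between them unless one is specified.

**Theorem 3.1.** *Suppose that the score estimator is asymptotically normal in any one of the senses (N1)–(N4), or more generally that $\eta_N=O_{\mathbb P}(N^{-1/2})$. Then*

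$$
\operatorname{NP-KSD}_t^2(G\|p)-\operatorname{KSD}_t^2(q_t\|p)=O_{\mathbb P}\big(B^{-1/2}+N^{-1/2}\big).\tag{3}
$$

*Moreover, for any estimator, $\eta_N\le\kappa\varepsilon_N$, and for all $B,N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\widehat K^2-K^2|\le\Delta(2K+\Delta),\qquad\text{where}\quad\Delta=\frac{\sigma}{\sqrt{\delta B}}+\eta_N.\tag{4}
$$

The proof is in Appendix A.1.

Assertion (3) is Theorem 3.2 of Xu and Reinert (2022), and no generality is lost by making its hypothesis precise. The last step of the original proof reads off from that hypothesis that the inner products $\langle\hat\mu_i-\mu_i,\hat\mu_j-\mu_j\rangle$ are of order $N^{-1}$. For $i=j$ this says $\eta_N=O_{\mathbb P}(N^{-1/2})$. So Theorem 3.1 applies under any reading that justifies that step.

The bound (4) contains no explicit factor of $m$, which matters because re-sampling is intended for $B<m$. For a Gaussian kernel with bandwidth $h$, for instance, $\kappa=1$ and $|\partial_if|\le\|f\|/h$. Hence $\sigma\le\max_i\|\mu_i\|\le h^{-1}+\max_i\mathbb E_p|s^{(i)}|$.

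**The distribution of the error.** Xu and Reinert remark that the error in (3) involves mixtures of normal variables. Our decomposition also identifies the limit. This addition is proved in Appendix A.2 and is not needed for Theorem 3.1.

**Proposition 3.2.** *Assume (N1), let the indices be independent of the synthetic samples, and let $N/(B+N)\to\lambda\in[0,1]$. Then*

$$
\frac{\widehat K^2-K^2}{\sqrt{B^{-1}+N^{-1}}}\Rightarrow\mathcal N\big(0,\ 4\lambda v_1+4(1-\lambda)v_2\big),
$$

*where $v_1=\frac1m\sum_i\langle\mu,\mu_i-\mu\rangle^2$ and $v_2=\operatorname{Var}\big(\frac1m\sum_i\mathbb E_p[\mu Z^{(i)}]\big)$.*

**Related works.** The statistic, the rate, and the idea of separating a re-sampling error from an estimation error are due to Xu and Reinert (2022). Their intermediate operator uses estimated scores and all coordinates, whereas ours uses true scores and the sampled coordinates.

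Our tools are standard. The representation of a KSD as a norm appears in Chwialkowski et al. (2016), Liu et al. (2016) and Gorham and Mackey (2017). Gorham et al. (2020) give it for subsampled operators. Kalinke et al. (2025) work with the same representation to obtain rates for KSD estimators when the score is known. The second-moment identity for a sampled average of vectors is the one behind Maurey's empirical method (Pisier, 1981). Kanagawa et al. (2023) control the effect of an approximate score through an integrable envelope for its error, much as in (N3). Our contribution is the observation that, once the two approximations are reordered, such elementary tools prove the whole theorem.

## 4 Examples

Both examples use the kernel $k(x,y)=e^{-|x-y|^2/2}$ and a standard Gaussian generator, so $s^{(i)}(x)=-x^{(i)}$ for every $t$. Let $\bar y\sim\mathcal N(0,N^{-1}I_m)$ be the mean of the synthetic samples, independent of the indices. Functions in $\mathcal H$ are bounded and have bounded gradients. For $p=\mathcal N(a,I_m)$, integration by parts therefore gives

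$$
\mathbb E_p[\mathcal T^{(i)}f]=-a^{(i)}\,\mathbb E_pf.\tag{5}
$$

### 4.1 Both terms of the rate are needed

Take $m=2$, $a=(-2,0)$ and $\hat s_N(x)=\bar y-x$. The error $e_N\equiv\bar y$ is exactly normal and satisfies all of (N1)–(N4).

Let $\nu=\mathbb E_pk(x,\cdot)$, for which a Gaussian integral gives $\|\nu\|^2=1/3$. By (5),

$$
\mu_1=2\nu,\qquad \mu_2=0,\qquad \mu=\nu,\qquad \hat\mu_i=\mu_i+\bar y^{(i)}\nu.
$$

Let $w_i$ be the proportion of indices equal to $i$. Then $\hat\mu=(1+U)\nu$, and

$$
\widehat K^2-K^2=\frac{2U+U^2}{3},\qquad\text{where}\quad U=(2w_1-1)+w_1\bar y^{(1)}+w_2\bar y^{(2)}.
$$

If $N=B^2$, then $\sqrt B\,U\Rightarrow\mathcal N(0,1)$, so the error has exact order $B^{-1/2}$. If $B=N^2$, then $\sqrt N\,U\Rightarrow\mathcal N(0,1/2)$, so it has exact order $N^{-1/2}$. Thus (3) is sharp, and the error is not $O_{\mathbb P}$ of the numerical minimum of $B^{-1/2}$ and $N^{-1/2}$.

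### 4.2 Pointwise normality alone fails for continuous data distributions

Take $m=1$ and $a=0$, so that $K=0$ by (5). Let $g_N\ge0$ be smooth and supported in $(0,1/N)$, with $\mathbb E_pg_N=1$. Put

$$
\hat s_N(x)=\bar y-x+g_N(x).
$$

For each fixed $x$ we have $g_N(x)=0$ once $N$ is large, and then $\sqrt Ne_N(x)$ is exactly standard normal. However, testing with the unit vector $f=k(0,\cdot)$ gives

$$
\widehat K\ge\bar y\,\mathbb E_pf+\mathbb E_p[fg_N]\ge e^{-1/(2N^2)}-|\bar y|,
$$

and the right-hand side tends to $1$ in probability. So $\widehat K^2$ does not converge to $K^2$ at all. In particular, the condition on $V$ cannot simply be dropped from (N4).

## 5 Conclusion and future directions

The convergence rate of NP-KSD follows from the variance of a sample mean and the boundedness of the kernel. Normality serves only to fix the size of the score error. The bound (4) therefore also applies to slower, non-parametric estimators: $\varepsilon_N=O_{\mathbb P}(r_N)$ with $r_N\to0$ gives the rate $B^{-1/2}+r_N$. When $K=0$, it gives the faster rate $B^{-1}+r_N^2$.

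One limitation deserves attention. The score is fitted under the generator, but its error is measured under $p$. The constants may be large when $p$ puts mass where the generator rarely goes, and quantifying this for particular estimators is a natural next step.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

**The bound.** By (2),

$$
\hat\mu-\mu=\underbrace{\frac1B\sum_{b=1}^B(\mu_{i_b}-\mu)}_{R}+\underbrace{\frac1B\sum_{b=1}^B(\hat\mu_{i_b}-\mu_{i_b})}_{S}.\tag{6}
$$

The summands of $R$ are independent and centred, so $\mathbb E\|R\|^2=\sigma^2/B$. By Markov's inequality, $\|R\|\le\sigma/\sqrt{\delta B}$ with probability at least $1-\delta$. Whatever the indices are, $\|S\|\le\eta_N$. On that event,

$$
|\widehat K-K|\le\|R\|+\|S\|\le\Delta,\qquad\text{and so}\qquad|\widehat K^2-K^2|\le\Delta(2K+\Delta).
$$

This is (4), and it gives (3) whenever $\eta_N=O_{\mathbb P}(N^{-1/2})$. The derivatives cancel in $\widehat{\mathcal T}^{(i)}-\mathcal T^{(i)}$, so (1) yields

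$$
\eta_N=\max_i\sup_{\|f\|\le1}\mathbb E_p\big[f\,e_N^{(i)}\big]\le\kappa\varepsilon_N.
$$

**The hypothesis.** It remains to check that $\sqrt N\varepsilon_N$ is bounded in probability under whichever sense of normality is assumed.

- Under (N1), it is a norm of $\sqrt Ne_N$ in $L^1(p)^m$, so it converges in distribution.
- Under (N2), Jensen's inequality gives $\mathbb E[N\varepsilon_N^2]\le N\,\mathbb E\,\mathbb E_p|e_N|^2=O(1)$.
- Under (N3), it is at most $(\mathbb E_pL)\sqrt N|\hat\theta_N-\theta_0|$ with probability tending to $1$.
- Under (N4), point evaluations separate the elements of $V$, so finitely many of them do, say at $x_1,\dots,x_r\in\Omega$. Then $\sum_j|g(x_j)|$ is a norm on $V$, and by finite dimension $\mathbb E_p|g|\le C\sum_j|g(x_j)|$ on $V$ for some constant $C$. Hence $\sqrt N\varepsilon_N\le C\sum_j|\sqrt Ne_N(x_j)|=O_{\mathbb P}(1)$. $\qquad\Box$

### A.2 Proof of Proposition 3.2

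Put $\rho^2=B^{-1}+N^{-1}$. By (6),

$$
\widehat K^2-K^2=2\langle\mu,R\rangle+2\langle\mu,S\rangle+\|R+S\|^2,
$$

and the last term is $O_{\mathbb P}(\rho^2)$ by Appendix A.1. The classical central limit theorem gives $\sqrt B\langle\mu,R\rangle\Rightarrow\mathcal N(0,v_1)$.

Let $w_i$ be the proportion of indices equal to $i$. The function $\mu$ is bounded by (1), so $g\mapsto\mathbb E_p[\mu g]$ is a continuous linear functional on $L^1(p)$. Since $w_i\to1/m$ in probability, (N1) gives

$$
\sqrt N\langle\mu,S\rangle=\sum_iw_i\,\mathbb E_p\big[\mu\sqrt Ne_N^{(i)}\big]=W_N+o_{\mathbb P}(1),
$$

where

$$
W_N=\frac1m\sum_i\mathbb E_p\big[\mu\sqrt Ne_N^{(i)}\big]\Rightarrow\mathcal N(0,v_2).
$$

Now $R$ depends only on the indices and $W_N$ only on the synthetic samples, so they are independent. Finally, $B^{-1}/\rho^2\to\lambda$ and $N^{-1}/\rho^2\to1-\lambda$. Dividing the expansion by $\rho$ and applying Slutsky's lemma proves the claim. $\qquad\Box$
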